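# Learning to Defend Without an Adversary Model: The Exact Trade-off Between Data and Resources in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility guarantees for learning in Stackelberg Security Games (SSGs) rest either on a specific model of the adversary or on an amount of data exponential in the number $T$ of targets. This paper determines what can be guaranteed from one qualitative assumption, *displacement*: covering a target more heavily does not make any other target less likely to be attacked. Suppose that a defender who knew the adversary could obtain utility $v\in(0,1)$ with a fraction $\kappa<1$ of the learner's resources. Let $R$ solve $\kappa+(1-\kappa)R(1+\ln(1/R))=v$, with $R=0$ if $v\le\kappa$. We prove four results.

1. Utility $R-\epsilon$ is attained after $O(T)$ attacks, even if the adversary changes in every round.
2. Utility $R+\epsilon$ requires $e^{\Omega(T)}$ attacks, even with identical targets and a fixed Lipschitz adversary.
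3. Against changing adversaries, $e^{O(T)}$ attacks raise the guarantee to its value at $\kappa=0$, and no amount of data raises it further.
4. Passively collected data, however varied, must be exponentially large to give any nontrivial guarantee.

The algorithm also keeps the frequency of poor outcomes within a factor $1/(1-\kappa)$ of the informed defender's, and this factor is optimal.

## 1 Introduction

Stackelberg Security Games are used to plan patrols at airports, ports and wildlife reserves [22]. Human adversaries are not perfectly rational, so defenders often learn their behavior from attack records. Sinha, Kar and Tambe [19] gave this practice a theoretical basis by treating the adversary's *response function* as the unknown. They showed that the parametric SUQR model can be learned from $O(T\log T)$ attacks. They also introduced a non-parametric Lipschitz (NPL) class, which fit their poaching data better, but for which their bound grows like $T^{T+1}$. Their utility guarantee further requires data near the unknown optimal strategy. Without such data, a model can predict well and still yield a poor plan [8].

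The defender must therefore trust a functional form or collect an impractical amount of data. This raises two questions. (1) Does a practical number of attacks give any utility guarantee when no functional form is assumed? (2) If so, what is the best such guarantee?

We answer both for adversaries that satisfy *displacement*: extra coverage at one target may push attacks to other targets, but never pulls attacks away from them. This covers perfectly rational attackers, SUQR, and arbitrary populations of either. We compare a learner who has $K$ resources with an informed defender who has $\kappa K$. Our lower bound shows that some such allowance is necessary.

Our *first contribution* is an algorithm that needs only $O(T)$ attacks and estimates no model. It fixes an aspiration level for utility and counts the attacks that fall short of it. It then patrols in proportion to these counts, without covering any target beyond the aspiration level. With twice the resources of the informed defender, it falls short at most about twice as often. Choosing the level online gives an explicit guarantee $\Phi_\kappa(v)$ on expected utility. To our knowledge this is the first such guarantee from polynomially many attacks that assumes neither utility maximization nor a functional form.

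Our *second contribution* is a proof that $\Phi_\kappa(v)$ is exactly optimal for every $\kappa$ and $v$. Any constant improvement raises the sample complexity from $O(T)$ to $e^{\Omega(T)}$. The hard adversaries belong to the NPL class. With equal resources, the informed defender catches them 99% of the time and every subexponential learner at most 1% of the time. This happens although a single known model predicts the learner's observations almost perfectly.

Our *third contribution* is the exact value of unlimited data when the adversary may change over time. It is $\Phi_0(v)$, and it is reached after $e^{\Theta(T)}$ attacks.

Our *fourth contribution* concerns data collection. Sinha et al. recommend recording attacks against a wide variety of strategies. We show that variety does not suffice in high dimension: a learner who revises her strategies only $B$ times needs $e^{\Omega(T/(B+1))}$ attacks.

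## 2 Related Work

Polynomial sample bounds are known for several structured adversaries. These include a single rational attacker [5, 11, 17], logit responses with target-by-target utilities [10, 19], and sequences drawn from a known finite list of types [3]. Balcan et al. [3] also show that vanishing regret is impossible when the types are unrestricted. Our Theorems 3 and 7 determine the long-run guarantee in that case, given any slack in resources. In general Bayesian Stackelberg games with unknown types, observing the follower's actions does not permit efficient learning [6].

For black-box responses, existing bounds depend on covering numbers [14, 19] or on a kernel's information gain [18], which can be exponential in $T$. Xu et al. [23] make no behavioral assumption, but they evaluate alternative strategies on the attacks that actually occurred. Our benchmark faces the attacks that it would itself provoke.

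Displacement is known as regularity or substitutability in choice theory, and is part of the responsiveness axiom of Goeree et al. [9]. The closest work to ours is that of Berbeglia and Joret [4]. They show that revenue thresholds give a logarithmic approximation for unconstrained assortment and pricing problems under regularity. Our use of thresholds, in Lemmas 1, 7 and 9, adapts their argument. With a resource constraint, a threshold no longer determines a strategy, and the defender must learn which targets to cover. Their examples show that the threshold heuristic is analyzed tightly, and Aouad et al. [1] prove NP-hardness of substantially better approximation. Our lower bound applies to all learners, is unconditional, and matches the upper bound exactly.

The factor $1/(1-\kappa)$ has the same form as the resource augmentation bounds for paging [20] and unbalanced cuts [12]. Hiding a random set from polynomially many queries is a standard technique for submodular lower bounds [7, 21]. The new work in Section 5.1 is to hide it in an entire response vector while preserving displacement.

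## 3 SSG Preliminaries

A defender with $K$ resources protects $T$ targets. Her mixed strategy is a coverage vector in
$$X_K=\Big\{x\in[0,1]^T:\ \sum_i x_i\le K\Big\}.$$
Scheduling constraints are treated in the Appendix. An attack on target $i$ gives her expected payoff $d_i(x_i)$, where $d_i:[0,1]\to[0,1]$ is known, continuous and nondecreasing. The usual linear payoffs are a special case. All our lower bounds use the *catching game*, in which $d_i(x_i)=x_i$ for every $i$.

A response function $q$ maps each $x\in[0,1]^T$ to a distribution over targets. The defender's utility is $V(x)=\sum_i q_i(x)d_i(x_i)$. We write $q_D=\sum_{i\in D}q_i$ and $s_+=\max(s,0)$. The symbols $\le$, $\wedge$ and $\vee$ denote coordinatewise order, minimum and maximum.

**Definition 1.** A response function satisfies *displacement* if $q_i(x)\le q_i(x')$ whenever $x\le x'$ and $x_i=x_i'$.

**Bounded rationality models.** Generalized SUQR [16, 19] has $q_i(x)\propto e^{wx_i+c_i}$ and satisfies displacement when $w\le0$. So does any attacker who maximizes nonincreasing utilities $u_i(x_i)$ and breaks ties in a fixed order. The property is preserved under mixtures, and it does not require continuity. A response is NPL [19] if each $\ln(q_i/q_T)$ is bounded and Lipschitz in the $l_1$ norm. Neither class contains the other.

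**Lemma 1.** Let $q$ satisfy displacement. If $x\ge z$ on a set $D$ of targets and $x\le z$ outside $D$, then $q_D(x)\le q_D(z)$.

*Proof.* Let $y=x\wedge z$. It agrees with $z$ on $D$, so $q_D(y)\le q_D(z)$. It agrees with $x$ outside $D$, so $1-q_D(y)\le 1-q_D(x)$. ∎

## 4 Learning Framework for SSG

| Notation | Meaning |
|---|---|
| $T,\ K$ | Number of targets, learner's resources |
| $\kappa K$ | Informed defender's resources |
| $z,\ v$ | Informed defender's strategy and utility |
| $n$ | Number of rounds (attacks) |
| $q^t,\ V_t$ | Response and utility function in round $t$ |
| $\Phi_\kappa(v)$ | The utility frontier |

*Table 1: Notation.*

An *adversary* is a sequence $q^1,\dots,q^n$ of displacement responses, chosen in advance and unknown to the learner. It is *fixed* if all $q^t$ are equal. In round $t$ the learner deploys $x^t\in X_K$ and observes one attacked target $i_t\sim q^t(x^t)$.

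The adversary is *$(\kappa,v)$-exploitable* if some $z\in X_{\kappa K}$ has $\frac1n\sum_tV_t(z)\ge v$. A learner *guarantees* $r$ if $\mathbb E\,\frac1n\sum_tV_t(x^t)\ge r$ against every such adversary.

The function $\varphi(R)=R(1+\ln(1/R))$, with $\varphi(0)=0$, is an increasing bijection of $[0,1]$. For $0\le\kappa<1$ define
$$\Phi_\kappa(v)=\varphi^{-1}\!\left(\frac{(v-\kappa)_+}{1-\kappa}\right),$$
and put $\Phi_1(v)=0$ for $v<1$.

**Theorem 1.** Fix $\kappa,v,\epsilon\in(0,1)$. There are constants $c,C>0$ such that the following hold.

- **(a)** In every game, $\Phi_\kappa(v)-\epsilon$ can be guaranteed for all $n\ge CT$.
- **(b)** There are catching games with arbitrarily large $T$ in which no learner guarantees more than $\Phi_\kappa(v)+\epsilon$ for any $n\le e^{cT}$, even against fixed NPL adversaries.
- **(c)** In every game, $\Phi_0(v)-\epsilon$ can be guaranteed for all $n\ge e^{CT}$. There are catching games in which no learner guarantees more than $\Phi_0(v)+\epsilon$ for any $n$.

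Part (a) follows from Theorem 6, part (b) from Theorem 2, and part (c) from Theorems 7 and 3.

**Example 1.** Give the learner twice the resources of the informed defender. If the latter can obtain $0.99$, the learner can obtain about $0.81$. If the latter can obtain $0.9$, the learner can obtain about $0.44$. For $v\le0.5$ nothing can be guaranteed. None of these values can be improved without exponentially many attacks.

## 5 Sample Complexity

This section proves the lower bounds. Given $R\in(0,1)$ and an integer $m$, write $\theta=1/m$ and define coverage levels
$$p_k=\min\Big\{1-\theta,\ \frac{R}{1-(k-1)\theta}\Big\},\qquad k=1,\dots,m.$$
They are nondecreasing in $k$ and satisfy
$$p_k\,\big(1-(k-1)\theta\big)\le R,\qquad \theta\sum_kp_k\ge\varphi(R)-2\theta. \tag{1}$$
The second inequality compares a left Riemann sum with $\int_0^1\min\{1,R/(1-s)\}\,ds=\varphi(R)$.

### 5.1 Fixed Non-Parametric Lipschitz case

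Fix $\kappa\in(0,1]$ and take $m$ with $6\theta<\kappa$. Let $\lambda$ be the largest multiple of $\theta$ not exceeding $\kappa-5\theta$, so that $\lambda>\kappa-6\theta>0$. Let $K$ be a multiple of $2m^5$, and set
$$\nu=\frac{\theta^3K}{2},\qquad h=(1-\lambda)\theta\nu,\qquad \rho=\frac1{2m-4}\le\theta,\qquad \tau=\frac1{2K}.$$
We use the catching game with $T=(2m+2\theta)K$ targets, divided into three kinds.

- There are $m$ *classes* $C_1,\dots,C_m$ of $\theta^2K$ targets each. Class $C_k$ contains a hidden set $H_k$ of size $h$.
- The *field* $C_0$ has $2mK$ targets. It contains a hidden set $H_0$ of size $(\lambda+\theta)|C_0|$.
- The *trap* $A$ has $\theta K$ targets.

The hidden sets $H=(H_0,\dots,H_m)$ are uniformly random and independent. Knowing $H_0$ will let the defender send a fraction $\lambda$ of attacks to the trap. Knowing the other sets will let her spread the remaining attacks over the coverage levels $p_1,\dots,p_m$.

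**Exposure.** Given $x$, the adversary draws a set $S\subseteq C_0\cup\dots\cup C_m$ of *exposed* targets, independently across targets. A field target is exposed with probability $(1-x_i/\rho)_+$. A target of class $k$ is exposed with probability $1$ if $x_i\le p_k$ and probability $0$ if $x_i\ge p_k+\theta$, with linear interpolation in between. We next define a vector $g^H(S)$ of masses on the targets.

**The cascade.** Pour one unit of mass through $3m$ buckets, filling each before moving to the next. For $k=1,\dots,m$ in turn, the buckets are

1. a *class bucket* of capacity $\sigma_k=|S\cap C_k|/\nu$;
2. a *plain bucket* of capacity $e_k=(1-\lambda)\theta-(|S\cap H_k|-\theta h)_+/\nu$;
3. a *marked bucket* of capacity $\lambda\theta$.

We have $e_k\ge0$ and $\sigma_k+e_k\ge(1-\lambda)\theta$, so all the mass is absorbed. The content of the $k$th class bucket is shared equally by $S\cap C_k$. Let $M$ be the total content of the marked buckets. Let $P$ be $\theta$ plus the total content of the plain buckets.

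**The field and the trap.** Put $a=|S\cap C_0\setminus H_0|$ and $b=|S\cap H_0|$. If $a+b\ge1$, put $\mu=(P+M)/(a+b)$. Then

- each exposed target of $C_0\setminus H_0$ receives $\min\{\tau,\ P/a,\ \mu\}$;
- each exposed target of $H_0$ receives $\min\{\tau,\ \max(M/b,\mu)\}$;
- the trap targets share equally the mass $\max\{0,\ M-b\tau,\ P+M-(a+b)\tau\}$.

Unexposed class and field targets receive nothing. The response function is
$$q_i^H(x)=\frac{\mathbb E_S\,g^H_i(S)+\theta/T}{1+2\theta}. \tag{2}$$
Let $V^H$ be the corresponding utility.

**Lemma 2.** Each $q^H$ is a displacement response. It is NPL with bound and Lipschitz constant depending only on $m$.

*Proof.* We first check that the field and the trap together receive $P+M$. This is clear if $a+b=0$. Otherwise there are two cases.

If $M\le b\mu$, then $P\ge a\mu$, and every exposed field target receives $\min\{\tau,\mu\}$. The remainder is $(a+b)(\mu-\tau)_+$. This is at least $M-b\tau$, so it equals the trap's mass.

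If $M>b\mu$, then $P<a\mu$. The two parts of the field receive $\min\{a\tau,P\}$ and $\min\{b\tau,M\}$, leaving $(P-a\tau)_++(M-b\tau)_+$. In this case $P>a\tau$ implies $M>b\tau$, so the remainder again equals the trap's mass.

Thus $g^H(S)$ has total mass $1+\theta$, and (2) is a probability distribution.

Now add a target $j$ to $S$. Each $\sigma_k$ and each $\sigma_k+e_k$ weakly increases, while $e_k$ weakly decreases. The total capacity preceding any bucket therefore weakly increases, so the mass reaching it weakly decreases. It follows that $P$ and $M$ weakly decrease. An exposed target of class $k$ receives the smaller of $1/\nu$ and the mass reaching its bucket divided by $|S\cap C_k|$, which also weakly decreases. The three formulas for the field and the trap are nondecreasing in $P,M$ and nonincreasing in $a,b$. Hence
$$g_i^H(S\cup\{j\})\le g_i^H(S)\qquad\text{for all } i\ne j.$$
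Raising $x_j$ can only lower the probability that $j$ is exposed, so $q^H$ satisfies displacement.

Finally, $0\le g_i^H\le1/\nu$ for all $i$, and each exposure probability is $(1/\rho)$-Lipschitz. The numerator of (2) therefore lies in $[\theta/T,\ \theta/T+1/\nu]$ and is $1/(\nu\rho)$-Lipschitz in $l_1$. Since $T/\nu$ depends only on $m$, the NPL claim follows. ∎

**Lemma 3.** For each $H$ there is $z\in X_{\kappa K}$ with $V^H(z)\ge\kappa+(1-\kappa)\varphi(R)-11\theta$.

*Proof.* For $k\ge1$, let $z$ equal $p_k$ on $H_k$ and $1$ on $C_k\setminus H_k$. Let it equal $1$ on $A$, $\rho$ on $H_0$, and $0$ elsewhere. Its total coverage is at most
$$2\theta K+\frac{(\lambda+\theta)K}{1-2\theta}\le(\lambda+5\theta)K\le\kappa K,$$
where the first inequality uses $\lambda+3\theta\le1$.

The exposed set is exactly $H_1\cup\dots\cup H_m\cup(C_0\setminus H_0)$. So $\sigma_k=(1-\lambda)\theta$ and $e_k=(1-\lambda)\theta^2$. The capacities sum to at most $1+\theta$, so at most $\theta$ of capacity is unfilled. Since $b=0$, the trap receives at least $M$. By (1),
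$$\sum_ig_i^H(S)z_i\ \ge\ \lambda+(1-\lambda)\theta\sum_kp_k-\theta\ \ge\ \lambda+(1-\lambda)\varphi(R)-3\theta .$$
Dividing by $1+2\theta$ loses at most $2\theta$, and replacing $\lambda$ by $\kappa$ loses at most $6\theta$. ∎

We compare $q^H$ with a *reference response* $q^0$ that does not depend on $H$. Define $g^0(S)$ by running the cascade with $e_k=(1-\lambda)\theta$, giving each exposed field target $\min\{\tau,\mu\}$, and sharing the rest of $P+M$ equally in the trap. Define $q^0$ from $g^0$ as in (2), and let $V^0$ be its utility.

**Lemma 4.** Every $x\in X_K$ has $V^0(x)\le R+2\theta+e^{-\theta K}$.

*Proof.* The expected number of exposed field targets is at least $2mK-K/\rho=4K$. By Hoeffding's inequality [13], the number is at least $3K$ except with probability $e^{-\theta K}$. In that event $(a+b)\tau\ge3/2$, so the trap receives nothing.

Exposed field targets have coverage at most $\theta$, and exposed targets of class $k$ have coverage at most $p_k+\theta$. Let $r_k$ be the content of the $k$th class bucket. If $k$ is the last index with $r_k>0$, then all earlier plain and marked buckets are full. So $\sum_jr_j\le1-(k-1)\theta$, and (1) gives $\sum_jr_jp_j\le R$. This also holds if all $r_j$ vanish. Hence $\sum_ig_i^0(S)x_i\le R+\theta(1+\theta)$. Substituting in (2) gives the claim. ∎

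**Lemma 5.** Let $\zeta=me^{-\theta^2h/2}+e^{-4\theta^3K}$. For every $x\in[0,1]^T$, the total variation distance between $q^H(x)$ and $q^0(x)$ has expectation at most $\zeta$ over $H$.

*Proof.* Fix $S$. It suffices to show that $g^H(S)=g^0(S)$ with probability at least $1-\zeta$. Consider two conditions:

- (i) for each $k\ge1$, either $|S\cap C_k|\ge\nu$ or $|S\cap H_k|\le\theta h$;
- (ii) either $a+b\le2\theta K$ or $b\ge\lambda(a+b)$.

If $|S\cap C_k|<\nu$, then $S$ contains less than a fraction $\theta/2$ of $C_k$. Hoeffding's inequality for sampling without replacement [13] then gives $\Pr(|S\cap H_k|>\theta h)\le e^{-\theta^2h/2}$. Likewise, $b$ has mean $(\lambda+\theta)(a+b)$, so (ii) fails with probability at most $e^{-4\theta^3K}$.

Assume both conditions. By (i), the two cascades have the same capacities up to the first class bucket of capacity at least $1$, if there is one. No mass passes that bucket, so all bucket contents agree.

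If $a+b\le2\theta K$, then $P\ge\theta\ge(a+b)\tau$. Every exposed field target then receives $\tau$ under both rules.

Otherwise $b\ge\lambda(a+b)$. In the reference cascade, a marked bucket receives mass only after the preceding plain bucket is full. Therefore $M\le\lambda(P+M)\le b\mu$. As shown in Lemma 2, every exposed field target then receives $\min\{\tau,\mu\}$.

In both cases the trap receives the same remainder under the two rules. ∎

**Theorem 2.** Fix $\kappa\in(0,1]$, $v\in(0,1)$ and $\epsilon>0$. There is $c>0$ such that, for arbitrarily large $T$, there is a catching game and a distribution over fixed, $(\kappa,v)$-exploitable adversaries with the following properties.

- The adversaries are NPL with constants independent of $T$.
- Any learner that observes at most $e^{cT}$ attacks and outputs $\hat x\in X_K$ has $\mathbb E\,V(\hat x)\le\Phi_\kappa(v)+\epsilon$. This holds even if she may experiment with arbitrary strategies in $[0,1]^T$.

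*Proof.* Choose $R<1$ with $\Phi_\kappa(v)<R\le\Phi_\kappa(v)+\epsilon/2$. Then $\kappa+(1-\kappa)\varphi(R)>v$. Take $m$ so large that $8\theta\le\epsilon$ and Lemma 3 gives utility at least $v$.

Run the learner for $n$ rounds against $q^0$. Her experiments and her output are then independent of $H$. Couple this run with a run against $q^H$, using a maximal coupling in each round while they agree. By Lemma 5 they diverge with probability at most $n\zeta$. Applying Lemmas 4 and 5 to the output gives
$$\mathbb E\,V^H(\hat x)\le R+2\theta+e^{-\theta K}+(n+1)\zeta .$$
For fixed $m$, both $h$ and $K$ are proportional to $T$. The last two terms are therefore below $\epsilon/4$ when $n\le e^{cT}$, for small $c$ and large $T$. ∎

Any deployed strategy can be regarded as an output, so Theorem 1(b) follows.

The result also separates prediction from planning. By Lemma 5, $q^0$ has exponentially small expected prediction error under *every* data distribution chosen without knowledge of $H$. Yet for $\kappa=1$, planning with it earns almost nothing, while the optimum is almost $1$.

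### 5.2 Changing rational case

The next bound hides real-valued thresholds, in the spirit of [3].

**Theorem 3.** Fix $\kappa,v,\epsilon\in(0,1)$. There is a catching game in which no learner guarantees more than $\Phi_0(v)+\epsilon$ for any $n$. This holds even if each $q^t$ is a mixture of perfectly rational attackers with linear payoffs.

*Proof.* Choose $R$ and $m$ with $\varphi(R)-2\theta\ge v$ and $R+3\theta\le\Phi_0(v)+\epsilon$. Take $K\ge m/\kappa$ and $T\ge m+mK$. For $k\le m$, draw $z_k$ uniformly from $[p_k,p_k+\theta]$, and set the other coordinates of $z$ to $0$. Then $z\in X_{\kappa K}$.

Let $\delta_t=\theta^3/(2T^{t-1})$. The attacker of round $t$ draws $k^*\le m$ and $j>m$ uniformly and independently. His utility is $\delta_t^{\,k}(z_k-x_k)$ at each target $k\le k^*$, is $0$ at $j$, and is $-1$ elsewhere. He breaks ties in the order $k^*,k^*-1,\dots,1,j$. Against $z$ he attacks $k^*$, so $V_t(z)\ge v$ by (1).

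Suppose $|x_k-z_k|>\delta_t$ for all $k\le m$. Let $k$ be the first index with $x_k<z_k$. If $k\le k^*$, its utility exceeds $\delta_t^{\,k+1}$, and it is attacked. If $k>k^*$, or if there is no such index, $j$ is attacked. By (1),
$$V_t(x)\le R+\theta+\frac K{T-m}\le R+2\theta .$$

Fix the learner's internal randomness. Then $x^t$ lies in a set of at most $T^{t-1}$ vectors that does not depend on $z$. The supposition therefore fails with probability at most $T^{t-1}\cdot m\cdot2\delta_t/\theta=\theta$. Hence $\mathbb E\,V_t(x^t)\le R+3\theta$ for every $t$, and some choice of $z$ gives the claim. ∎

### 5.3 Passive data

A learner uses *$B$ batches* if she chooses her strategies in $B$ groups, each depending only on attacks from earlier groups. Passive data is the case $B=1$.

**Theorem 4.** Consider the catching game with $2/\kappa\le K\le T/32$, and let $h=\lfloor\kappa T/32\rfloor$. There is a distribution over fixed, perfectly rational, $(\kappa,1)$-exploitable adversaries such that any learner using $n$ attacks in $B$ batches outputs $\hat x\in X_K$ with
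$$\mathbb E\,V(\hat x)\le\frac{32K}{T}+(n+1)\,4^{-\lfloor h/(B+1)\rfloor}.$$

*Proof.* Let $j_1,\dots,j_h$ be a uniformly random list of distinct targets other than $T$. Let $\rho=\kappa K/(2h)\le32K/T$. The attacker's utility is $2^{-k}(\rho-x_{j_k})$ at $j_k$, is $0$ at $T$, and is $-1$ elsewhere. He breaks ties in the order $T,j_1,\dots,j_h$. Coverage $\rho$ on the list and $1$ on $T$ uses at most $\kappa K$ resources and gives utility $1$.

Call a target *guarded* if its coverage is at least $\rho/2$. A strategy guards at most $2K/\rho\le T/8$ targets. If $j_k$ is unguarded, the attack falls on one of $j_1,\dots,j_k$ and the defender's payoff is below $\rho$.

Take $B+1$ consecutive blocks of length $\ell=\lfloor h/(B+1)\rfloor$ from the list, and regard the output as batch $B+1$. Consider a modified process that answers batch $r$ with the best response among the first $r$ blocks. In this process, the strategies of batch $r$ depend only on the earlier blocks. Each therefore guards all of block $r$ with probability at most
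$$\Big(\frac{T/8}{T-1-h}\Big)^{\ell}\le4^{-\ell}.$$
If none of the $n+1$ strategies does so, the two processes coincide and the output earns less than $\rho$. ∎

When $K\ll T$, passive data must therefore be exponentially large to be useful. Taking $B=n$ shows that even a fully adaptive learner needs $\Omega(T/\log T)$ attacks. The linear bound in Theorem 1(a) is thus nearly optimal.

## 6 Learning Algorithm

The algorithm has three parts: proportional allocation, coverage caps, and a choice of aspiration level.

**Proportional allocation.** Each attack $i_t$ is given a weight $w_t\ge0$. Let $W_i^t$ be the total weight of attacks on target $i$ before round $t$, and set
$$y_i^t=K\,\frac{W_i^t}{\sum_jW_j^t}, \tag{3}$$
with $y^t=0$ if the denominator is zero. Thus $y^t/K$ is the weighted maximum likelihood estimate of where attacks occur. The next lemma limits the weight that can arrive where the learner covers less than the informed defender.

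**Lemma 6.** For any sequence of attacks with weights in $[0,\omega]$ and any $z\in X_{\kappa K}$,
$$\sum_tw_t\,\mathbf 1[y^t_{i_t}<z_{i_t}]\le\kappa\sum_tw_t+\omega T .$$
Equivalently,
$$(1-\kappa)\sum_tw_t\le\sum_tw_t\,\mathbf 1[y^t_{i_t}\ge z_{i_t}]+\omega T. \tag{4}$$

*Proof.* Let $W=\sum_tw_t$. Fix a target $i$, and let $t$ be the last round, if any, with $i_t=i$ and $y_i^t<z_i$. Then $W_i^t\le z_iW/K$. Target $i$ therefore contributes at most $W_i^t+w_t\le z_iW/K+\omega$ to the left side. Sum over $i$. ∎

**Coverage caps.** Extra coverage can hurt the defender by pushing attacks from a well-defended target to a weak one. To prevent this, fix an aspiration level $u\in[0,1]$. Let $\bar x_i(u)$ be the least $s$ with $d_i(s)\ge u$, or $1$ if there is none. The learner will deploy $y\wedge\bar x(u)$.

An attack on target $i$ is a *failure* at level $u$ if $d_i(x_i)<u$. Its probability in round $t$ is
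$$f_t^u(x)=\sum_{i:\ d_i(x_i)<u}q^t_i(x).$$

**Lemma 7.** Let $y\ge0$, $x=y\wedge\bar x(u)$ and $z\in[0,1]^T$. Under $q^t(x)$, the probability of a failure at a target with $y_i\ge z_i$ is at most $f_t^u(z)$.

*Proof.* Let $D=\{i:\ d_i(z_i)<u,\ x_i\ge z_i\}$. If $d_i(z_i)\ge u$, then $x_i\le\bar x_i(u)\le z_i$. So $x\le z$ outside $D$, and Lemma 1 gives $q_D^t(x)\le q_D^t(z)\le f_t^u(z)$.

Now suppose $d_i(x_i)<u$ and $y_i\ge z_i$. Either $x_i=y_i$, or $x_i=\bar x_i(u)$. In the latter case $d_i(\bar x_i(u))<u$, which forces $\bar x_i(u)=1$. In both cases $x_i\ge z_i$, so $d_i(z_i)<u$ and $i\in D$. ∎

**Choosing the level.** We use Exp3 [2]. In round $t$, each of $J$ candidates proposes a strategy $x^{t,j}$ determined by the past. The learner follows candidate $j$ with probability
$$\pi_t(j)=(1-\gamma)\tilde\pi_t(j)+\frac\gamma J,\qquad \tilde\pi_t(j)\propto\exp\Big(\frac\gamma J\sum_{s<t}\hat V_s(j)\Big).$$
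Here $\hat V_t(j)=d_{i_t}(x^t_{i_t})/\pi_t(j)$ for the candidate followed, and $\hat V_t(j)=0$ for the others. We include the standard analysis because our candidates depend on the history.

**Lemma 8.** For every candidate $j$,
$$\mathbb E\sum_tV_t(x^t)\ge\mathbb E\sum_tV_t(x^{t,j})-2\gamma n-\frac{J\ln J}{\gamma}.$$

*Proof.* Put $\eta=\gamma/J$, so that $\eta\hat V_t(j)\le1$. Applying $e^s\le1+s+s^2$ to the sum of the exponential weights gives
$$\sum_t\hat V_t(j)\le\frac{\ln J}\eta+\sum_{t}\sum_{j'}\tilde\pi_t(j')\big(\hat V_t(j')+\eta\hat V_t(j')^2\big).$$
Multiply by $1-\gamma$, use $(1-\gamma)\tilde\pi_t\le\pi_t$, and take expectations. Given the past, $\hat V_t(j')$ has mean $V_t(x^{t,j'})$, and $\pi_t(j')\hat V_t(j')^2$ has mean at most $1$. The claim follows. ∎

**The full algorithm.** Let $m=\lceil4/\epsilon\rceil$ and $\gamma=1/m$. There is one candidate for each level $u\in\{1/m,2/m,\dots,1\}$, and each keeps its own weights. In round $t$:

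1. Candidate $u$ computes $y^{t,u}$ by (3) and proposes $x^{t,u}=y^{t,u}\wedge\bar x(u)$.
2. Exp3 selects a level $u_t$, and its proposal is deployed.
3. If the attack is a failure at level $u_t$, candidate $u_t$ records it with weight $1/\pi_t(u_t)\le m^2$. All other weights in this round are $0$.

Once the caps are computed, a round takes $O(T+m)$ arithmetic operations. The algorithm does not need to know $\kappa$ or $v$.

## 7 Utility Bounds

We begin with two guarantees that need no choice of level. Let
$$L_t^+(z)=\sup_{x\ge z}\big(1-V_t(x)\big).$$
This is simply the loss of $z$ whenever extra coverage cannot hurt, for example when the objective is to deter the attacker from attacking at all.

**Theorem 5.** The following hold for every adversary, every $\kappa<1$ and every $z\in X_{\kappa K}$.

**(a)** Fix $u$. Give weight $1$ to failures and $0$ to other attacks, and deploy $x^t=y^t\wedge\bar x(u)$. Then
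$$\mathbb E\sum_tf_t^u(x^t)\le\frac1{1-\kappa}\Big(\sum_tf_t^u(z)+T\Big).$$

**(b)** Use weights $w_t=1-d_{i_t}(x^t_{i_t})$, and deploy $x^t=y^t\wedge\mathbf 1$. Then
$$\mathbb E\sum_t\big(1-V_t(x^t)\big)\le\frac1{1-\kappa}\Big(\sum_tL_t^+(z)+T\Big).$$

*Proof.* For (a), take expectations in (4) and apply Lemma 7.

For (b), let $D=\{i:y_i^t\ge z_i\}$ and $x'=x^t\vee z$. Then $x'\ge x^t$, with equality on $D$. Displacement gives
$$\sum_{i\in D}q_i^t(x^t)\big(1-d_i(x_i^t)\big)\le\sum_{i\in D}q_i^t(x')\big(1-d_i(x_i')\big)\le L_t^+(z).$$
Now take expectations in (4). ∎

The factor $1/(1-\kappa)$ cannot be improved at subexponential horizons. To see this, take $R$ and $\theta$ small in Section 5.1. At the strategy of Lemma 3, and at every strategy above it, the fully covered trap draws a fraction $\kappa-O(\theta)$ of attacks. The learner's utility is close to $0$. Her loss, and her failure probability at any fixed level $u>0$, are therefore close to $1$.

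We now turn to expected utility. For a strategy $z$, let $G(u)=1-\frac1n\sum_tf_t^u(z)$ be the average probability that it obtains payoff at least $u$. Define
$$R_\kappa(z)=\sup_{u\in[0,1]}\ u\,\frac{G(u)-\kappa}{1-\kappa}.$$

**Lemma 9.** For $0\le\kappa<1$, we have $R_\kappa(z)\ge\Phi_\kappa\big(\frac1n\sum_tV_t(z)\big)$.

*Proof.* Write $R=R_\kappa(z)\in[0,1]$. For $u>0$ we have $G(u)\le\kappa+(1-\kappa)\min\{1,R/u\}$. Hence
$$\frac1n\sum_tV_t(z)=\int_0^1G(u)\,du\le\kappa+(1-\kappa)\varphi(R).\qquad∎$$

**Theorem 6.** Let $\kappa<1$, $m=\lceil4/\epsilon\rceil$ and $n\ge m^3\big(\ln m+T/(1-\kappa)\big)$. For every adversary and every $z\in X_{\kappa K}$, the full algorithm satisfies
$$\mathbb E\,\frac1n\sum_tV_t(x^t)\ \ge\ R_\kappa(z)-\epsilon\ \ge\ \Phi_\kappa\Big(\frac1n\sum_tV_t(z)\Big)-\epsilon .$$

*Proof.* Fix a candidate $u$. Given the past, its weight in round $t$ has mean $f_t^u(x^{t,u})$. By Lemma 7, the part of this weight placed on targets with $y_i^{t,u}\ge z_i$ has mean at most $f_t^u(z)$. Inequality (4) with $\omega=m^2$ gives
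$$\mathbb E\,\frac1n\sum_tf_t^u(x^{t,u})\le\frac{1-G(u)}{1-\kappa}+\frac{m^2T}{(1-\kappa)n}.$$
Since $V_t(x)\ge u\,(1-f_t^u(x))$, it follows that
$$\mathbb E\,\frac1n\sum_tV_t(x^{t,u})\ge u\,\frac{G(u)-\kappa}{1-\kappa}-\frac{m^2T}{(1-\kappa)n}.$$
The function $G$ is nonincreasing and utilities are nonnegative. Rounding $u$ down to a multiple of $1/m$ therefore loses at most $1/m$ from $R_\kappa(z)$. By Lemma 8, the algorithm's total shortfall is at most
$$\frac3m+\frac{m^2}{n}\Big(\ln m+\frac T{1-\kappa}\Big)\le\frac4m\le\epsilon .$$
The second inequality of the theorem is Lemma 9. ∎

The first bound can be much better than the second. If the adversary responds to $z$ deterministically, as a fixed rational attacker does, then $R_\kappa(z)=V(z)$ for every $\kappa<1$. The learner then matches the informed defender up to $\epsilon$.

**Corollary 1 (PAC form).** Against a fixed $(\kappa,v)$-exploitable adversary with $\kappa<1$, a learner can output $\hat x\in X_K$ such that $V(\hat x)\ge\Phi_\kappa(v)-3\epsilon$ with probability at least $1-\delta$. She uses $\tilde O\big(T/((1-\kappa)\epsilon^4)\big)$ attacks, where $\tilde O$ hides logarithms of $1/\epsilon$ and $1/\delta$.

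*Proof.* Run the algorithm and pick one deployed strategy uniformly at random. Its utility is at most $1$ and has mean at least $\Phi_\kappa(v)-\epsilon$. It is therefore at least $\Phi_\kappa(v)-2\epsilon$ with probability at least $\epsilon$. Repeat this $k=\lceil\epsilon^{-1}\ln(2/\delta)\rceil$ times, so that some repetition succeeds with probability at least $1-\delta/2$. Use $O(\epsilon^{-2}\log(k/\delta))$ attacks per strategy to estimate all $k$ utilities within $\epsilon/2$, with probability at least $1-\delta/2$. Output the strategy with the best estimate. ∎

Finally, an exponentially long horizon allows exhaustive search to replace proportional allocation.

**Theorem 7.** For $\kappa<1$ and $\epsilon>0$ there is $C$ such that, in every game, $\Phi_0(v)-\epsilon$ can be guaranteed against $(\kappa,v)$-exploitable adversaries for all $n\ge e^{CT}$.

*Proof.* Consider the nonnegative vectors $y$ whose coordinates are multiples of $(1-\kappa)K/T$ and sum to at most $K$. There are at most $2^{T+T/(1-\kappa)}$ of them. With $m=\lceil4/\epsilon\rceil$ and $\gamma=1/m$, run Exp3 over the strategies $y\wedge\bar x(u)$, for all such $y$ and all $m$ levels $u$.

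Rounding $z\in X_{\kappa K}$ up gives such a vector $y\ge z$. By Lemma 7, $f_t^u(y\wedge\bar x(u))\le f_t^u(z)$, so this candidate has average utility at least $uG(u)$. Some candidate therefore earns at least $R_0(z)-1/m$. Lemmas 8 and 9 complete the proof. ∎

**Discussion of assumptions.** Displacement excludes spillover, in which a patrol at one target also deters attacks at its neighbors. We also assume that every attack is observed. The frontier is a worst-case statement about the whole displacement class. We do not claim that the adversaries of Theorem 2 are mixtures of utility maximizers, and narrower classes can allow better guarantees. In particular, when $v\le\kappa$, Theorem 2 shows that displacement and Lipschitzness together guarantee nothing from subexponential data. Stronger behavioral assumptions are needed in that regime.

## 8 Conclusion

We have determined how much utility a defender can secure when she knows only that patrols displace attacks. The answer is the curve $\Phi_\kappa$. It is reached after linearly many attacks and does not improve until the number of attacks is exponential in the number of targets. Between these scales, additional resources improve the worst-case guarantee and additional data does not. Reaching the curve requires adapting patrols to observed attacks, since neither prediction accuracy nor variety in passive data suffices. It remains open to find the corresponding curves when deterrence spills over between targets, or when attacks are only partly observed.

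## Appendix: Extension to Scheduling Constraints

Let $Y\subset\mathbb R_{\ge0}^T$ be compact and convex. Suppose the learner can deploy every $x\in[0,1]^T$ dominated by a point of $Y$. The informed defender uses some $z\in[0,1]^T$ dominated by a point of $\kappa Y$.

For example, suppose there are several types of resource, and each resource covers one target from a list allowed for its type. Then $Y$ is the set of load vectors obtained by dividing each supply among its allowed targets. The informed defender has a fraction $\kappa$ of each supply.

Only Lemma 6 depends on the shape of $X_K$. We replace it by an online version of proportional fairness [15].

**Lemma 10.** Let $\kappa<\kappa'<1$ and $\beta=1-\kappa/\kappa'$. One can choose $y^t\in Y$ online so that, for all weights in $[0,\omega]$ and all $z$ dominated by a point of $\kappa Y$,
$$\sum_tw_t\,\mathbf 1[y^t_{i_t}<z_{i_t}]\le\kappa'\sum_tw_t+\frac{\omega T^{3/2}\sqrt n}{\beta}.$$

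*Proof.* Ignore coordinates that vanish on $Y$, since they contribute nothing to the left side. Rescale the others to have maximum $1$ on $Y$. Averaging the coordinate maximizers gives $\bar y\in Y$ with $\bar y_i\ge1/T$ for all $i$. Let $Y'=(1-\beta)Y+\beta\bar y$.

Run projected online gradient ascent on $Y'$. The gain vector in round $t$ equals $w_t/y^t_{i_t}$ in coordinate $i_t$ and $0$ elsewhere. For diameter at most $\Delta$, gain vectors of norm at most $\Gamma$, and step size $\Delta/(\Gamma\sqrt n)$, this method has regret at most $\Delta\Gamma\sqrt n$ [24]. Here $\Delta=\sqrt T$ and $\Gamma=\omega T/\beta$. So for every $y^*\in Y'$,
$$\sum_tw_t\,\frac{y^*_{i_t}}{y^t_{i_t}}\le\sum_tw_t+\frac{\omega T^{3/2}\sqrt n}{\beta}.$$
If $z\le\kappa y^\circ$ with $y^\circ\in Y$, take $y^*=(1-\beta)y^\circ+\beta\bar y$. Then $z\le\kappa'y^*$, and so $\mathbf 1[y_i^t<z_i]\le\kappa'y_i^*/y_i^t$. ∎

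Theorems 5 and 6 now hold with the same proofs, with $\kappa'$ in place of $\kappa$ and $T^{3/2}\sqrt n/\beta$ in place of $T$. Thus $\Phi_{\kappa'}(v)-\epsilon$ is guaranteed after a number of attacks polynomial in $T$, $1/\epsilon$, $1/\beta$ and $1/(1-\kappa')$.
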